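\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\He}{{\rm He}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\op}{{\rm op}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title[Minimax risk in a fractional OU process with long period]{The minimax risk for the mean reversion of a fractional Ornstein Uhlenbeck process with bounded periodic mean and long period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much repetition of a periodic drift is needed to estimate the mean reverting parameter $\alpha$ of a fractional Ornstein Uhlenbeck process observed on $[0,T]$. The Hurst parameter $H\in(0,1)$, the volatility $\sigma$, the period $\nu\in[1,T]$ and a bound $M$ for the periodic drift are known, and $\alpha$ lies in a compact subinterval of $(0,\infty)$. For one period of unknown shape, the minimax mean absolute error, normalized at each $\alpha$, is asymptotically
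$$\frac{M^2\alpha^{2H-1}}{4\sigma^2\Gamma(2H+1)}\,\frac{\log\log T}{\log T}.$$
This value persists as long as $T-\nu=o((\log T/\log\log T)^2)$, while two periods give the order $T^{-1/2}$. We also find the order of the risk for every such period and every number of Fourier coefficients. The sharp lower bound uses a dependent prior which matches Gaussian moments under a chain of overlapping constraints.
\end{abstract}
\maketitle

{\bf key words:} fractional Ornstein Uhlenbeck process, periodic mean function, minimax lower bound, moment matching

\section{Introduction}

A mean reverting quantity with seasonal behaviour can be described by an Ornstein Uhlenbeck equation with a periodic drift term $L$, see Dehling, Franke and Kott \cite{DFK}. To include long memory, Dehling, Franke and Woerner \cite{DFW} drive this equation by a fractional Brownian motion $B^H$:
\begin{equation}\label{DGL}
dX_t=(L(t)-\alpha X_t)dt+\sigma dB^H_t,\qquad X_0=\xi_0 .
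\end{equation}
In their work $L$ is a linear combination of $p$ known bounded functions of period $\nu$. Both $p$ and $\nu$ are fixed, and the number $n$ of observed periods tends to infinity. For $1/2<H<3/4$ they obtain consistency of a least squares estimator and a limit theorem with normalization $n^{1-H}$, also for the component $\alpha$. Bajja, Es-Sebaiy and Viitasaari \cite{BEV} proved strong consistency for all $H>1/2$ and revised the limiting covariance. Shevchenko and Woerner \cite{SW} treated the non-ergodic case.

All these results use many repetitions of a season of fixed dimension. Here we determine how far these two assumptions can be relaxed if the aim is to estimate $\alpha$. The period and the dimension may grow with the observation time, so that $L$ becomes an incidental parameter in the sense of Neyman and Scott \cite{NS}. In the extreme case of one period of unknown shape, periodicity says nothing and only the boundedness of $L$ remains.

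We fix $H\in(0,1)$, $\sigma>0$, $M>0$ and an interval $A=[a_0,a_1]$ with $0<a_0<a_1$, all known. The initial value $\xi_0$ is independent of $(B^H_t)_{t\in\mathbb R}$ and has a fixed law with finite second moment. The path of $X$ is observed on $[0,T]$, and the known period satisfies $1\le\nu\le T$. For odd $p$ let $\cL_p$ consist of the real trigonometric polynomials $L$ of period $\nu$ and degree at most $(p-1)/2$ with $\sup|L|\le M$. This is the model of \cite{DFW} with the Fourier basis and a bound on the amplitude. Let $\cL_\infty$ consist of all measurable $\nu$-periodic functions with $\sup|L|\le M$. We study the risk
$$
\cR(T,\nu,p):=\inf_{\hat\alpha}\sup_{\alpha\in A,\ L\in\cL_p}\frac{\E_{\alpha,L}|\hat\alpha-\alpha|}{\kappa(\alpha)},
\qquad
\kappa(\alpha):=\frac{M^2\alpha^{2H-1}}{4\sigma^2\Gamma(2H+1)},
$$
where the infimum runs over all measurable functions of the observed path. Put
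$$
r_T:=\frac{\log\log T}{\log T},\qquad \cI:=T-\nu+\frac{T}{(1+p/\nu)^3},
$$
the last fraction being zero for $p=\infty$. We prove that, for large $T$ and uniformly in $\nu$ and $p$,
$$
\cR(T,\nu,p)\asymp\min\{r_T,\cI^{-1/2}\},
$$
and that
$$
\cR(T,\nu,p)\sim r_T\qquad\mbox{if } T\to\infty \mbox{ and }\cI r_T^2\to0 .
$$
The two parts of $\cI$ correspond to the time during which the season is seen again and to the frequencies which $L$ cannot reach. If both are small, the best constant is the same as for an arbitrary function bounded by $M$.

The closest earlier result is due to Kotekal \cite{Ko}. For $n$ independent normal observations with unknown bounded means, he showed that the minimax squared error for the variance has order $(\log\log n/\log n)^2$. His proof uses cumulants and moment matching. Moment matching priors go back to \cite{LNS}, see also \cite{CL}, and were used in \cite{WBCL} to hide a variance in a rough mean. Our estimator for one period adapts the denoised method of moments of Wu and Yang \cite{WY}. For stationary processes in continuous time, robustness of parameter estimates under small trends is studied in \cite{GS}; the trends in the present paper need not be small. The main new tool is the prior of Section 6, which we need because the bound on $L$ has to hold at all times simultaneously.

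Section 2 collects facts on the model and on Gaussian laws. The estimators are introduced in Section 3 and analysed in Section 4. Section 5 contains the lower bound, and Section 6 the construction of the prior.

\section{Preliminary facts on the process and its law}

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $H,\sigma,M,A,\E\xi_0^2$ and on fixed tuning quantities, but not on $T,\nu,p,\alpha$ or $L$. We write $\hat g(\lambda)=\int e^{-i\lambda t}g(t)dt$ and $(JF)_t=\int_0^tF(u)du$. For a step function $g$ we have
$$
\|g\|^2:=\Var\Big(\sigma\int g\,dB^H\Big)=\int|\hat g(\lambda)|^2s(\lambda)d\lambda,
$$
where $s(\lambda):=(2\pi)^{-1}\sigma^2\Gamma(2H+1)\sin(\pi H)|\lambda|^{1-2H}$. The stationary process $Z_t=\sigma\int_{-\infty}^te^{-\alpha(t-u)}dB^H_u$ has spectral density and variance
$$
f_\alpha(\lambda)=\frac{s(\lambda)}{\alpha^2+\lambda^2},\qquad \tau(\alpha)=\int f_\alpha=\sigma^2H\Gamma(2H)\alpha^{-2H},
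$$
and $|\Cov(Z_0,Z_t)|\le C(1+|t|)^{2H-2}$, see \cite{CKM}. This bound is uniform in $\alpha\in A$ by scaling. Since $f_\alpha\le s/\lambda^2$, we also have $\E(Z_t-Z_u)^2\le\sigma^2|t-u|^{2H}$. Note that
$$\kappa(\alpha)=\frac{M^2}{8\alpha\tau(\alpha)}.$$
The solution of (\ref{DGL}) is
\begin{equation}\label{Sol}
X_t=\tilde h(t)+Z_t+e^{-\alpha t}\zeta,\qquad \tilde h(t):=\int_{-\infty}^te^{-\alpha(t-u)}L(u)du,
\end{equation}
with $\zeta:=\xi_0-\tilde h(0)-Z_0$. The function $\tilde h$ is $\nu$-periodic and bounded by $M/\alpha$, and $\E\zeta^2\le C$.

For a trial value $a$ of the parameter we define the residual process
$$Y^a_t:=X_t-X_0+a\int_0^tX_udu .$$
Both of our bounds rest on the following fact: a trial value that is too large has the effect of an additional independent Gaussian drift.

\begin{proposition}\label{Residual}
Let $a\ge\alpha$ and $G^a:=\sigma B^H+(a-\alpha)JZ$. Then
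\begin{equation}\label{Res}
dY^a_t=\big(L(t)+(a-\alpha)\tilde h(t)\big)dt+dG^a_t+(a-\alpha)\zeta e^{-\alpha t}dt .
\end{equation}
The process $G^a$ has the law of $\sigma B^H+\sqrt{a^2-\alpha^2}\,JZ'$, where $Z'$ is a copy of $Z$ independent of $B^H$.
\end{proposition}
\begin{proof}
Equation (\ref{Res}) follows from (\ref{DGL}) and (\ref{Sol}). Since $dG^a_t=dZ_t+aZ_tdt$, the variance of $\int g\,dG^a$ equals
$$\int|\hat g|^2(a^2+\lambda^2)f_\alpha=\int|\hat g|^2s+(a^2-\alpha^2)\int|\hat g|^2f_\alpha $$
for every step function $g$.
\end{proof}

By an orthonormal system we mean a finite family $(g_i)$ of real step functions on $[0,T]$ which is orthonormal for $\|\cdot\|$. For $u\in L^1(\mathbb R)\cap L^2(\mathbb R)$, Plancherel's formula and Bessel's inequality in $L^2(s)$ give
\begin{equation}\label{Bessel}
\sum_i\Big|\int g_iu\Big|^2\le\|u\|_*^2:=\frac1{4\pi^2}\int\frac{|\hat u|^2}{s}.
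\end{equation}

\begin{proposition}\label{Norms}
Let $D$ be an interval of length $\ell$.
\begin{itemize}
\item[(a)] For $u\in C^1[0,T]$ we have
$$\|1_{[0,T]}u\|_*\le C\Big(|u(0)|+|u(T)|+\int_0^T(|u|+|u'|)\Big).$$
\item[(b)] For bounded and integrable $b\ge0$ we have
$$\int b(\lambda)s(\lambda)\|1_De^{i\lambda\cdot}\|_*^2d\lambda\le C\Big(\ell\int b+\sup b\Big).$$
\item[(c)] For $g\in L^1\cap L^2$ we have $\int|\widehat{1_Dg}|^2s\le C\int|\hat g|^2s$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The Fourier transform of $1_{[0,T]}u$ is bounded by $\min(1,1/|\lambda|)$ times the bracket, and $\min(1,\lambda^{-2})|\lambda|^{2H-1}$ is integrable.

(b) We have
$$s(\lambda)\|1_De^{i\lambda\cdot}\|_*^2\le C\int\min\{\ell^2,(u-\lambda)^{-2}\}|u/\lambda|^{2H-1}du .$$
If $|\lambda|\ge1/\ell$, splitting at $|u-\lambda|=|\lambda|/2$ gives the bound $C\ell+C/|\lambda|\le C\ell$. If $|\lambda|<1/\ell$, splitting at $|u|=2/\ell$ gives the bound $C\ell^{2-2H}|\lambda|^{1-2H}$, whose integral over this range is a constant.

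(c) On the Fourier side, multiplication by the indicator of a half line is a linear combination of the identity and the Hilbert transform, conjugated by a function of modulus one. The Hilbert transform is bounded on $L^2(|\lambda|^\beta d\lambda)$ for $|\beta|<1$, see \cite{HMW}. We apply this with $\beta=1-2H$.
\end{proof}

For a centred square integrable process $Y$ on $[0,T]$ with $Y_0=0$, write $Y(g)=\int g\,dY$ and
$$\|Y\|_{\op}^2:=\sup_{\|g\|\le1}\E Y(g)^2,\qquad \|Y\|_{\HS}^2:=\sup_{(g_i)}\sum_i\E Y(g_i)^2 .$$
The suprema run over step functions on $[0,T]$ and over orthonormal systems, respectively. For two such processes let $\Delta(Y,Y')$ be the supremum, over orthonormal systems, of the Frobenius distance between the covariance matrices of $(Y(g_i))$ and $(Y'(g_i))$. We write $\TV$ for the total variation distance of laws.

\begin{proposition}\label{Gauss}
For processes on one probability space,
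$$\Delta(Y,Y')\le(\|Y\|_{\op}+\|Y'\|_{\op})\|Y-Y'\|_{\HS}.$$
If $Y$ and $Y'$ are continuous and Gaussian and $\E Y(g)^2\ge\|g\|^2$ for all $g$, then
$$\TV(Y,Y')\le2\Delta(Y,Y'),\qquad \TV(Y,Y+Ju)\le\|1_{[0,T]}u\|_*$$
for deterministic $u\in L^2[0,T]$.
\end{proposition}
\begin{proof}
Put $Y_i=Y(g_i)$ and $Y_i'=Y'(g_i)$. The first claim follows from $Y_iY_j-Y_i'Y_j'=Y_i(Y_j-Y_j')+(Y_i-Y_i')Y_j'$, because $\sum_i(\E[Y_iU])^2\le\|Y\|_{\op}^2\E U^2$ for any random variable $U$.

The total variation distance on $C[0,T]$ is the supremum of the distances of the finite dimensional marginals, so we may fix an orthonormal system. Let $\Sigma,\Sigma'$ be the two covariance matrices. As $\Sigma$ dominates the unit matrix, the eigenvalues $\lambda_i$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ satisfy $\sum\lambda_i^2\le\Delta(Y,Y')^2$. We may assume $\Delta(Y,Y')\le1/2$. The Kullback--Leibler divergence is then
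$$\tfrac12\sum(\lambda_i-\log(1+\lambda_i))\le\tfrac12\sum\lambda_i^2 .$$
For the shift it is at most $\frac12\|1_{[0,T]}u\|_*^2$ by (\ref{Bessel}). Pinsker's inequality gives both claims.
\end{proof}

\section{The estimators and their motivation}

Suppose first that we use nothing about $L$ except $|L|\le M$. For $a=\alpha$, a difference quotient of $Y^a$ is a number in $[-M,M]$ plus normal noise of known variance. For $a>\alpha$ it contains a further normal term by Proposition \ref{Residual}. We remove the known noise from the empirical moments and check whether the result fits a distribution on $[-M,M]$.

Fix $\eps\in(0,1/2)$ and a step $\theta\in(0,1]$, and put
$$v:=\sigma^2\theta^{2H-2},\qquad k:=\lfloor(1-\eps)/r_T\rfloor,\qquad \eta_T:=\exp(-k\sqrt{\log k}).$$
The Hermite polynomials are defined by $\sum_l\He_l(y;v)z^l/l!=e^{zy-vz^2/2}$. Equivalently, $\He_l(y;v)=\E(y+i\sqrt v\,\omega)^l$ with $\omega$ standard normal. Let $\cT$ be the set of integers in $[T/2,T-1]$ and
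$$
\hat m_l(a):=\frac1{|\cT|}\sum_{t\in\cT}\He_l\Big(\frac{Y^a_{t+\theta}-Y^a_t}{\theta};v\Big).
$$
We call $a\in A$ admissible if there is a probability measure on $[-M,M]$ whose $l$-th moment differs from $\hat m_l(a)$ by at most $\eta_T$ for all $1\le l\le k$. The admissible values form a closed set. Let $\bar\alpha$ be its maximum, or $a_0$ if it is empty. We shall see that $\bar\alpha$ exceeds $\alpha$ by an amount between $0$ and about $2\kappa(\alpha)r_T$. This leads to the estimator
\begin{equation}\label{MomentEst}
\hat\alpha_T:=\bar\alpha-\kappa(\bar\alpha)r_T ,
\end{equation}
which uses neither $\nu$ nor $p$.

If $\cI$ is large, it is better to remove $L$ by a linear filter. We use the two classical devices, seasonal differencing and passing to high frequencies:
\begin{itemize}
\item[(i)] for $T>\nu$, put $\tilde X_t=X_{t+\nu}-X_t$, $S=T-\nu$, $K=1$ and $q(\lambda)=4\sin^2(\lambda\nu/2)$;
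\item[(ii)] for $p<\infty$, put $\tilde X_t=X_t$, $S=T$, $K=1+\pi p/\nu$ and $q(\lambda)=1$.
\end{itemize}
In both cases $\tilde X$ is observed on $[0,S]$. Fix a real even Schwartz function $\phi\ne0$ such that $\hat\phi$ is supported in $\{1\le|\lambda|\le2\}$, and put
$$
U_t:=\int_{|u|\le S/4}K\phi(Ku)\tilde X_{t-u}du,\qquad \hat\Psi:=\frac4S\int_{S/2}^{3S/4}U_t^2dt .
$$
The function $\Psi(a):=\int\hat\phi(\lambda/K)^2q(\lambda)f_a(\lambda)d\lambda$ is strictly decreasing. We define
\begin{equation}\label{FilterEst}
\tilde\alpha_T:=\mathop{\rm argmin}_{a\in A}|\Psi(a)-\hat\Psi| .
\end{equation}

\section{The upper bound for the risk}

\begin{theorem}\label{Upper}
In the setting of Section 1 we have
$$\limsup_{T\to\infty}\ \sup_{\nu,p}\ \frac{\cR(T,\nu,p)}{r_T}\le1\qquad\mbox{and}\qquad \cR(T,\nu,p)\le C\cI^{-1/2}.$$
\end{theorem}
\begin{proof}
The second claim follows from Proposition \ref{Filter} below by choosing the better of the two filters. For the first claim we analyse (\ref{MomentEst}) with the help of Propositions \ref{Moments} and \ref{Separation} below.

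Let $\tau_\theta(\alpha):=\Var(\theta^{-1}\int_0^\theta Z_udu)$. This is positive and continuous on $A$, and $0\le\sqrt\tau-\sqrt{\tau_\theta}\le\sigma\theta^H$. For $a\in[\alpha,a_1]$ put
$$
w(a):=(a^2-\alpha^2)\tau_\theta(\alpha),\qquad \ell_t(a):=\frac1\theta\int_t^{t+\theta}\big(L+(a-\alpha)\tilde h\big).
$$
Then $|\ell_t(a)|\le Ma/\alpha$. Let $\mu_a$ be the empirical distribution of $(\ell_t(a))_{t\in\cT}$, and let $m_l(a)$ be the $l$-th moment of $\mu_a*\mathcal N(0,w(a))$. With $n_t(a):=(G^a_{t+\theta}-G^a_t)/\theta$ define
$$\check m_l(a):=\frac1{|\cT|}\sum_{t\in\cT}\He_l(\ell_t(a)+n_t(a);v).$$
By Chebyshev's inequality, $|\zeta|$ and all $|n_t(a)|$ are at most $T$ outside an event of probability $C/T$. In that case (\ref{Res}) and the mean value theorem give
$$|\hat m_l(a)-\check m_l(a)|\le(CT)^{k+1}e^{-a_0T/2}\le\eta_T/2$$
for $l\le k$ and large $T$.

Put $k_1:=\lfloor(1-H)k/2\rfloor$ and choose $C_1$ such that $w(a)\le M^2/k_1$ implies $a\le\alpha+C_1/k$. For large $T$ we have $k^k\le T^{1-\eps}$ and $k^{k_1}\le T^{(1-H)/2}$, while $C^k$ and $1/\eta_T$ are $T^{o(1)}$. We apply Proposition \ref{Moments} once with $b=a_1$ and $l\le k_1$, and once with $b=\min(a_1,\alpha+C_1/k)$ and $l\le k$. It follows that with probability at least $1-T^{-c}$,
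$$|\hat m_l(a)-m_l(a)|\le\eta_T$$
for all $a\in[\alpha,b]$ and all $l$ in each of these two ranges.

Assume that this event occurs. Since $w(\alpha)=0$ and $\mu_\alpha$ lives on $[-M,M]$, the true value is admissible. Let $a>\alpha$ be admissible. We have $2\eta_T<C^{-k}$ for every fixed $C$ and large $T$. Proposition \ref{Separation} with $k_1$ moments therefore gives $w(a)\le M^2/k_1$, so that $a\le\alpha+C_1/k$. Now the same proposition applies with $k$ moments and yields
$$2\alpha(a-\alpha)\tau_\theta(\alpha)\le w(a)\le\frac{(1+\eps)M^2}{2k}.$$
With $\beta:=\frac{1+\eps}{1-\eps}\sup_A(\tau/\tau_\theta)\ge1$ we obtain
$$0\le\bar\alpha-\alpha\le(2\beta+o(1))\kappa(\alpha)r_T,$$
and hence $|\hat\alpha_T-\alpha|\le(2\beta-1+o(1))\kappa(\alpha)r_T$. The estimator is bounded, so the exceptional event contributes $O(T^{-c})=o(r_T)$ to the risk. Finally $\beta\to1$ as $\eps,\theta\to0$.
\end{proof}

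\begin{proposition}\label{Moments}
With the notation of the preceding proof, for $l\ge1$ and $b\in[\alpha,a_1]$,
$$
\E\sup_{\alpha\le a\le b}|\check m_l(a)-m_l(a)|^2\le C^l\Big(\frac{l^l}{T}+\frac{(1+l(b-\alpha))^l}{T^{1-H}}\Big).
$$
\end{proposition}
\begin{proof}
The difference $\check m_l-m_l$ is a polynomial in $a$ of degree at most $l$. By Lagrange interpolation its supremum is at most $(2e)^l$ times the sum of its absolute values at $l+1$ equidistant points. It is therefore enough to treat a fixed $a$.

By Proposition \ref{Residual}, the sequence $(n_t)$ is stationary and Gaussian with variance $v+w$, where $w=w(a)$. Its correlations satisfy $|\rho(t)|\le C(1+|t|)^{2H-2}$. The generating function gives
$$
\He_l(\ell_t+n_t;v)=\sum_{j=0}^l\binom lj e_{t,l-j}\He_j(n_t;v+w),\qquad e_{t,i}:=\E(\ell_t+\sqrt w\,\omega)^i,
$$
and $e_{t,i}^2\le C^i(1+lw)^i$ for $i\le l$. The terms with $j=0$ average to $m_l(a)$. Terms with different $j$ are orthogonal, and $\He_j(n_t;v+w)$ and $\He_j(n_u;v+w)$ have covariance $j!(v+w)^j\rho(t-u)^j$ for $j\ge1$. Thus
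$$
\E|\check m_l(a)-m_l(a)|^2\le C^l\sum_{j=1}^l(1+lw)^{l-j}j!\,\frac1T\sum_{|t|\le T}|\rho(t)|^j .
$$
The last average is at most $CT^{H-1}$ for every $j\ge1$, and at most $C/T$ for $j\ge1/(1-H)$. In the latter case we use $(1+lw)^{l-j}j!\le C^ll^l$. For the remaining $j$ we use $j!\le C$ and $w\le C(b-\alpha)$.
\end{proof}

\begin{proposition}\label{Separation}
Let $\eps>0$ and $M'>0$. There is a constant $C$ such that the following holds for all large $k$. If $\mu$ and $\mu'$ are probability measures on $[-M',M']$ and $[-M,M]$, respectively, and $w\ge(1+\eps)M^2/(2k)$, then for some $l\le k$ the $l$-th moments of $\mu*\mathcal N(0,w)$ and $\mu'$ differ by at least $C^{-k}$.
\end{proposition}
\begin{proof}
Put $\bar\mu=\mu*\mathcal N(0,w)$ and write $\|\cdot\|_2$ for the norm of $L^2(\bar\mu)$. A polynomial $Q$ of degree $j$ satisfies $w\|Q'\|_2^2\le j\|Q\|_2^2$. Indeed, this holds for each law $\mathcal N(x,w)$ by Hermite expansion, and we can integrate over $x$.

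Let $Q_j$ be the monic orthogonal polynomials of $\bar\mu$ and $q_j=Q_j/\|Q_j\|_2$. As $Q_j'/j$ is monic of degree $j-1$, we have $\|Q_j'\|_2\ge j\|Q_{j-1}\|_2$. Therefore
$$b_j:=\int xq_jq_{j-1}d\bar\mu=\frac{\|Q_j\|_2}{\|Q_{j-1}\|_2}\ge\sqrt{jw}.$$
Let $n=\lfloor(k-1)/2\rfloor$, $u=\lfloor\sqrt k\rfloor$ and
$$
q_\pm:=\frac1{\sqrt{u+1}}\sum_{j=n-u}^n(\pm1)^jq_j,\qquad Q:=(M-x)q_+^2+(M+x)q_-^2 .
$$
The polynomial $Q$ has degree at most $k$ and is nonnegative on $[-M,M]$, so that $\int Qd\mu'\ge0$. On the other hand, the three term recurrence gives
$$
\int Qd\bar\mu=2M-\frac4{u+1}\sum_{j=n-u+1}^nb_j\le2M-(2-o(1))M\sqrt{1+\eps}\le-c .
$$

It remains to show that the absolute values of the coefficients of $q_\pm$, and hence of $Q$, sum to at most $C^k$. Since $\|q_\pm\|_2=1$, for each sign there is $x_0\in[-M',M']$ with $\E q_\pm(x_0+\sqrt w\,\omega)^2\le1$. So $q_\pm$ is a combination, with coefficients in $[-1,1]$, of the polynomials $\He_j((x-x_0)/\sqrt w;1)/\sqrt{j!}$, $j\le n$. The coefficient sum of each of them is at most
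$$
\frac{\E\big((1+M')/\sqrt w+|\omega|\big)^j}{\sqrt{j!}}\le\Big(\frac{(Ck)^j}{j!}\Big)^{1/2}\le e^{Ck/2}.\qedhere
$$
\end{proof}

\begin{proposition}\label{Filter}
In both cases {\rm(i)} and {\rm(ii)}, the estimator (\ref{FilterEst}) satisfies $\E_{\alpha,L}|\tilde\alpha_T-\alpha|\le C(K^3/S)^{1/2}$ for all $\alpha\in A$ and $L\in\cL_p$.
\end{proposition}
\begin{proof}
As $A$ is bounded, we may assume $K^3\le S$. The function $\tilde h$ is removed by differencing in case (i), and by the untruncated convolution with $K\phi(K\cdot)$ in case (ii). By (\ref{Sol}) and the decay of $\phi$, for $S/2\le t\le3S/4$ the variable $U_t$ is within $CS^{-3}$ in $L^2$ of a centred stationary Gaussian process with spectral density $F(\lambda)=\hat\phi(\lambda/K)^2q(\lambda)f_\alpha(\lambda)$. The average of the square of this process over an interval of length $S/4$ has mean $\Psi(\alpha)$ and variance at most
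$$\frac{16\pi}S\int F^2\le\frac{CK^{-1-4H}}S .$$
Hence $\E|\hat\Psi-\Psi(\alpha)|\le CK^{-1/2-2H}S^{-1/2}+CS^{-3}$.

Moreover $|\Psi'|\ge cK^{-2-2H}$ on $A$. In case (i) this is uniform in $\nu\ge1$, since $\int\hat\phi^2q$ is positive and continuous in $\nu$ and has a positive limit as $\nu\to\infty$. The claim follows from $|\tilde\alpha_T-\alpha|\le|\hat\Psi-\Psi(\alpha)|/\inf_A|\Psi'|$.
\end{proof}

\section{The lower bound for the risk}

We now come to the main result.

\begin{theorem}\label{Main}
Consider the setting of Section 1, with $H\in(0,1)$, $1\le\nu\le T$ and $p\in\{1,3,5,\dots\}\cup\{\infty\}$.
\begin{itemize}
\item[(a)] If $T\to\infty$ and $\nu,p$ vary in such a way that $\cI r_T^2\to0$, then
$$\frac{\cR(T,\nu,p)}{r_T}\longrightarrow1 .$$
\item[(b)] There are constants $c,C,T_0$ such that for all $T\ge T_0$ and all $\nu,p$,
$$c\min\{r_T,\cI^{-1/2}\}\le\cR(T,\nu,p)\le C\min\{r_T,\cI^{-1/2}\}.$$
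\end{itemize}
\end{theorem}

Before the proof we compare this with the earlier work. In the sampling scheme $T=n\nu$ of \cite{DFW}, the risk has order $(n\nu)^{-1/2}$ as soon as $n\ge2$, whatever the value of $p$. Thus for $\alpha$ neither the normalization $n^{1-H}$ nor the assumption $n\to\infty$ is intrinsic, provided that $T$ grows. For $n=1$ the order is
$$\min\big\{r_T,\ T^{-1/2}+p^{3/2}T^{-2}\big\},$$
and (a) holds if $p/(T^{4/3}r_T^{2/3})\to\infty$. For $p=\infty$, a repeated piece of length $T-\nu=o(r_T^{-2})$ does not even change the constant. If instead $(T-\nu)r_T^2\to\infty$, the repeated piece alone determines the order of the risk.

The logarithmic rate agrees with that of \cite{Ko}. There the constraint concerns each mean separately, so a prior with independent coordinates is natural. In our case a function bounded by $M$ has to imitate the continuous Gaussian process $\sqrt{a^2-\alpha^2}\,Z'$. Suppose we write $Z'=\sum\omega_i\psi_i$ and replace the $\omega_i$ by independent bounded variables with the same low moments. The resulting bound on the path involves $\sum|\psi_i(t)|$, whereas the constant $\kappa$ requires $(\sum\psi_i(t)^2)^{1/2}$. We therefore need a Euclidean bound on the coefficients near every time $t$, and these constraints overlap. Section 6 shows that all of them can be met at no first order cost.

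\begin{proof}
The upper bounds are contained in Theorem \ref{Upper}. Fix $\alpha\in[a_0,a_1)$ and let $a\in(\alpha,a_1]$. Let $P_{\alpha,L}$ denote the law of the observed path. For a prior $\Pi$ on $\cL_p$ put $P_{a,\Pi}=\int P_{a,L}\Pi(dL)$. By the triangle inequality every estimator satisfies
$$
\E_{\alpha,0}|\hat\alpha-\alpha|+\E_{a,\Pi}|\hat\alpha-a|\ge(a-\alpha)\big(1-\TV(P_{\alpha,0},P_{a,\Pi})\big).
$$
Consequently
$$
\cR(T,\nu,p)\ge\frac{a-\alpha}{\kappa(\alpha)+\kappa(a)}\big(1-\TV(P_{\alpha,0},P_{a,\Pi})\big).
$$
We take the prior of Proposition \ref{Mixture} below. For (a) we choose $a-\alpha=2(1-\eps)\kappa(\alpha)r_T$, which gives $\liminf\cR/r_T\ge1-\eps$ for every $\eps\in(0,1)$. For (b) we choose $\eps=1/2$ and $a-\alpha=c\min\{r_T,\cI^{-1/2}\}$ with a small constant $c$.
\end{proof}

\begin{proposition}\label{Mixture}
Fix $\alpha\in[a_0,a_1)$ and $\eps\in(0,1)$. If $0<a-\alpha\le2(1-\eps)\kappa(\alpha)r_T$, there is a prior $\Pi$ on $\cL_p$ such that
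$$\TV(P_{\alpha,0},P_{a,\Pi})\le C(a-\alpha)\sqrt{\cI}+o(1)\qquad\mbox{as }T\to\infty,$$
uniformly in $a$, $\nu$ and $p$.
\end{proposition}
\begin{proof}
Put $\tau=\tau(\alpha)$ and $\delta=a^2-\alpha^2$, so that
\begin{equation}\label{delta}
\delta\le(1-\eps+o(1))\frac{M^2r_T}{2\tau}.
\end{equation}
For a random function $F$ independent of $(\xi_0,B^H)$ we write
$$Y[F]:=\sigma B^H+\sqrt\delta\,JF .$$
The pair $(X_0,Y^a)$ determines $X$. Under the parameter $a$ and the random drift $L=\sqrt\delta F$, this pair equals $(\xi_0,Y[F])$. We pass in four steps from its law under $P_{\alpha,0}$ to a law of this form with $\sqrt\delta F\in\cL_p$.

\emph{Step 1: the initial condition.} Under $P_{\alpha,0}$ we have
$$Y^a=G^a+(a-\alpha)(\xi_0-Z_0)Ju,\qquad u(t)=e^{-\alpha t}.$$
Here $\|1_{[0,T]}u\|_*\le C$ by Proposition \ref{Norms}(a), and $\|g\|^2\le\E G^a(g)^2\le C\|g\|^2$. We condition on $\xi_0$ and apply Proposition \ref{Gauss}, first to remove the term with $Z_0$ and then to remove the shift with $\xi_0$. The cost is $C\delta(1+|\xi_0|)$. By Proposition \ref{Residual}, the law of $(X_0,Y^a)$ is thus within $C\delta$ of the law of $(\xi_0,Y[Z'])$.

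\emph{Step 2: the high frequencies.} Let $F$ be centred, stationary and Gaussian with spectral density $m^2f_\alpha$, where $m$ is even and $0\le m\le1$. Put $b=\delta(1-m^2)/(\alpha^2+\lambda^2)$. In an orthonormal system, the covariance matrices of $Y[Z']$ and $Y[F]$ differ by the matrix with entries $\int b\,\hat g_i\overline{\hat g_j}s$. By Bessel's inequality its squared Frobenius norm is at most $\int b^2s\sum_i|\hat g_i|^2$. Now (\ref{Bessel}) and Propositions \ref{Norms}(b) and \ref{Gauss} yield
\begin{equation}\label{Spectral}
\TV(Y[Z'],Y[F])^2\le C\Big(T\int b^2+\sup b^2\Big).
\end{equation}

Put $K=\pi(p-1)/\nu$ if $p<\infty$, and $K=T$ if $p=\infty$. If $T>2\nu$ or $K<1$, then $\cI\ge cT$, and (\ref{Spectral}) with $m=0$ proves the proposition for the prior concentrated at $L=0$. So we assume from now on that $T\le2\nu$ and $K\ge1$. Then $TK^{-3}\le C(1+\cI)$.

We choose a real even Schwartz function $V$ with $\int|V|\le1+\eps/8$ such that $0\le\hat V\le1$, $\hat V=1$ near zero and $\hat V=0$ outside $[-1,1]$. To construct it, take an even Schwartz probability density $V_0$ whose Fourier transform is nonnegative and supported in $[-1,1]$. Take also a smooth even cutoff function $0\le\chi_0\le1$ of compact support which equals one near zero, and put
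$$\hat V(\lambda)=\hat V_0(\lambda)+(1-\hat V_0(\lambda))\chi_0(\lambda/\beta).$$
After rescaling, $V_0$ acts as an approximate identity on the inverse transform of $\chi_0$. So the inverse transform of the second term tends to zero in $L^1$ as $\beta\to0$, and a small $\beta$ will do. With $V_K=KV(K\cdot)$, inequality (\ref{Spectral}) gives
$$\TV(Y[Z'],Y[V_K*Z'])\le C\delta(1+TK^{-3})^{1/2}.$$

\emph{Step 3: periodicity.} Let $F^{\rm per}$ be the $\nu$-periodic extension of the restriction of $F$ to $[0,\nu)$, and let $\cP F:=V_K*F^{\rm per}$. This is a trigonometric polynomial of period $\nu$, of degree at most $(p-1)/2$ if $p$ is finite, and
\begin{equation}\label{SupP}
\sup|\cP F|\le(1+\eps/8)\sup_{[0,T]}|F| .
\end{equation}
We claim that, with a constant $C_0$,
\begin{equation}\label{Per}
\|J\cP Z'\|_{\op}\le C_0,\qquad \|J(\cP Z'-V_K*Z')\|_{\HS}^2\le C(1+T-\nu).
\end{equation}

First let $U$ be a centred random function with $\E U_t^2\le C$ which vanishes on $(0,T)$. For $t\in[0,T]$ the $L^2$ norm of $(V_K*U)(t)$ is at most $C(1+K\min(t,T-t))^{-2}$. The derivative obeys the same bound multiplied by $K$. By Proposition \ref{Norms}(a) and Minkowski's inequality,
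\begin{equation}\label{Outside}
\|J(V_K*U)\|_{\op}\le\|J(V_K*U)\|_{\HS}\le C .
\end{equation}

Up to such a function $U$, the process $(Z')^{\rm per}$ is the sum of the translates of $1_{[0,\nu)}Z'$ by $j\nu$, $j=0,1$. As $f_\alpha\le s/\alpha^2$, Proposition \ref{Norms}(c) gives
$$\Var\Big(\int_0^\nu(V_K*g)(t+j\nu)Z'_tdt\Big)\le C\int|\widehat{V_K*g}|^2s\le C\|g\|^2 .$$
This proves the first part of (\ref{Per}). Again up to a function covered by (\ref{Outside}), the difference $(Z')^{\rm per}-Z'$ equals $1_{[\nu,T]}(Z'_{\cdot-\nu}-Z')$. Convolution with $V_K$ does not increase $\|\cdot\|_*$, and by Proposition \ref{Norms}(b)
$$\E\|1_{[\nu,T]}Z'\|_*^2=\int f_\alpha(\lambda)\|1_{[\nu,T]}e^{i\lambda\cdot}\|_*^2d\lambda\le C(1+T-\nu).$$
The same holds for the translate of $Z'$, so (\ref{Bessel}) gives the second part of (\ref{Per}).

We also have $\|J(V_K*Z')\|_{\op}\le1/\alpha$. The independent noise $\sigma B^H$ cancels in a difference of covariances, so Proposition \ref{Gauss} yields
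$$
\TV(Y[V_K*Z'],Y[\cP Z'])\le2\delta\,\Delta\big(J(V_K*Z'),J\cP Z'\big)\le C\delta(1+T-\nu)^{1/2}.
$$

\emph{Step 4: boundedness.} We apply Proposition \ref{Imitation} below with $\eps/8$ in place of $\eps$. It provides a representation $Z'=\sum\omega_i\psi_i+\tilde Z$ on $[0,T]$ and a process $W=\sum x_i\psi_i+\tilde Z$. Put $\Phi(y):=J\cP\sum y_i\psi_i$.

By the independence of $\omega$ and $\tilde Z$ and by (\ref{Per}), we have $\|\Phi(\omega)\|_{\op}\le C_0$. The covariance of $\sigma B^H$ therefore dominates that of $\Phi(\omega)/C_0$. Hence $\sigma B^H$ has the finite dimensional laws of $B^\circ+\Phi(\omega')/C_0$, where $B^\circ$ is a Gaussian process and $\omega'$ is an independent standard normal vector. It follows that $Y[\cP W]$ has the finite dimensional laws of
$$B^\circ+\sqrt\delta\,J\cP\tilde Z+\Phi(\omega'+C_0\sqrt\delta\,x)/C_0,$$
with $B^\circ,\tilde Z,\omega',x$ independent. The same holds for $Y[\cP Z']$ with $\omega$ in place of $x$. By Proposition \ref{Imitation}(b),
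$$\TV(Y[\cP Z'],Y[\cP W])\le\TV(\omega'+C_0\sqrt\delta\,\omega,\ \omega'+C_0\sqrt\delta\,x)\to0 .$$

By (\ref{delta}), (\ref{SupP}) and Proposition \ref{Imitation}(a), with probability tending to one
$$\sqrt\delta\sup|\cP W|\le(1-\eps+o(1))^{1/2}(1+\eps/8)(1+\eps/4)M\le M .$$
Let $\Pi$ be the law of the function which equals $\sqrt\delta\,\cP W$ if this is bounded by $M$, and zero otherwise. The modification changes the mixture by $o(1)$ in total variation. The errors of the four steps add up to $C\delta(1+\cI)^{1/2}+o(1)$, and $\delta\le C(a-\alpha)\to0$.
\end{proof}

\section{The construction of the prior}

The maximum of $Z$ on $[0,T]$ is of size $\sqrt{2\tau\log T}$. The next proposition replaces $Z$ by a process whose maximum is smaller by the factor $\sqrt{\log\log T}$, in such a way that the change cannot be detected in noise.

\begin{proposition}\label{Imitation}
Fix $\alpha\in A$ and $\eps\in(0,1)$, and put $\tau=\tau(\alpha)$. For large $T$, the process $Z$ has on $[0,T]$ the law of a finite sum $\sum\omega_i\psi_i+\tilde Z$. Here the $\psi_i$ are continuous functions, $\omega$ is a standard normal vector and $\tilde Z$ is an independent continuous centred Gaussian process. The representation can be chosen together with a random vector $x$, independent of $\tilde Z$, such that as $T\to\infty$:
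\begin{itemize}
\item[(a)] with probability tending to one, $W:=\sum x_i\psi_i+\tilde Z$ satisfies
$$\sup_{[0,T]}|W|\le(1+2\eps)\sqrt{2\tau/r_T};$$
\item[(b)] if $\omega'$ is an independent standard normal vector and $C'$ is any constant, then $\TV(\omega'+t\omega,\omega'+tx)\to0$ uniformly in $0\le t\le C'\sqrt{r_T}$.
\end{itemize}
\end{proposition}
\begin{proof}
Put
$$k=\lceil(1+\eps)/r_T\rceil,\qquad R^2=2(1+\eps)k,\qquad \Lambda=\lceil k^{1/8}\rceil,\qquad d=\Lambda^7 .$$
Then $d=o(k)$. Let $0\le\chi\le1$ be smooth and even, equal to one for $2/\Lambda\le|\lambda|\le\Lambda/2$ and supported in $\{1/\Lambda\le|\lambda|\le\Lambda\}$, with $|\chi'|\le C\Lambda$ and $|\chi''|\le C\Lambda^2$. For $j\in\mathbb Z$ put $t_j=\pi j/\Lambda$ and
$$\psi_j(t):=\frac1{\sqrt{2\Lambda}}\int e^{i\lambda(t-t_j)}\chi(\lambda)\sqrt{f_\alpha(\lambda)}\,d\lambda .$$
Parseval's identity on $[-\Lambda,\Lambda]$ gives
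$$\sum_j\psi_j(t)\psi_j(u)=\int e^{i\lambda(t-u)}\chi^2f_\alpha\,d\lambda,$$
and in particular $\sum_j\psi_j(t)^2\le\tau$. Hence $Z$ has the law of $\sum_{j\in\mathbb Z}\omega_j\psi_j+Z^\circ$, where $Z^\circ$ is an independent stationary Gaussian process with spectral density $(1-\chi^2)f_\alpha$. Since $|(\chi\sqrt{f_\alpha})''|\le C\Lambda^3$, two integrations by parts give $|\psi_j(t)|\le C\Lambda^4(t-t_j)^{-2}$. Thus
\begin{equation}\label{Tail}
\sum_{j:\,|t-t_j|>\ell}|\psi_j(t)|\le C\Lambda^5/\ell\qquad(\ell\ge1).
\end{equation}

We cover the indices $j$ with $t_j\in[-T,2T]$ by $N\le T$ consecutive blocks of $d$ indices each. The indices in these blocks form the finite sum. The process $\tilde Z$ consists of $Z^\circ$ and the remaining terms of the series. By the bound on $\psi_j$, these terms have expected supremum norm at most $C\Lambda^5/T$ on $[0,T]$.

The variance of $Z^\circ$ is at most $\beta^2:=C(\Lambda^{2H-2}+\Lambda^{-2H})$, and $\E(Z^\circ_t-Z^\circ_u)^2\le\sigma^2|t-u|^{2H}$. Dudley's entropy bound therefore gives
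$$\E\sup_{[0,T]}|Z^\circ|\le C\beta\sqrt{\log(T/\beta)}=o(\sqrt k),$$
because $\beta^2\log\log T\to0$. So $\sup_{[0,T]}|\tilde Z|=o(R)$ in probability.

Let $x$ be the vector of Proposition \ref{Chain} below, arranged in these $N$ blocks. For $t\in[0,T]$ there are at most $d$ indices with $|t-t_j|\le d/\Lambda$, and they lie in two adjacent blocks. By the Cauchy--Schwarz inequality they contribute at most $R\sqrt\tau$ to $|\sum x_j\psi_j(t)|$. Every coordinate of $x$ is bounded by $R$, so by (\ref{Tail}) the other indices contribute at most $CR\Lambda^6/d=o(R)$. As $R\sqrt\tau\sim(1+\eps)\sqrt{2\tau/r_T}$, this proves (a).

For (b) we divide both vectors by $\sqrt{1+t^2}$ and apply Proposition \ref{Chain} with $\varrho^2=t^2/(1+t^2)$. Since $\log(1/r_T)\sim\log\log T$, we have
$$N\varrho^{2k+2}\le T(C'^2r_T)^k=T^{-\eps+o(1)}\to0 .\qedhere$$
\end{proof}

In the last proposition the radius $R$ does not depend on the length $N$ of the chain. Moreover, the errors add up in the chi-square distance, as they would for independent blocks. We need both properties: adding the errors in total variation would double the required value of $k$ and lose a factor two in Theorem \ref{Main}(a).

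\begin{proposition}\label{Chain}
For $\eps\in(0,1)$ there is $k_0$ with the following property. Let $k\ge k_0$, $1\le d\le\eps k/8$, $N\ge2$ and $R^2=2(1+\eps)k$, and let $\gamma$ be the standard normal law on $(\mathbb R^d)^N$. Then there is a random vector $x=(x^1,\dots,x^N)\in(\mathbb R^d)^N$ such that almost surely
$$|x^j|^2+|x^{j+1}|^2\le R^2\qquad(1\le j<N),$$
and such that the following holds. If $\omega'\sim\gamma$ is independent of $x$, $\varrho\ge0$ and $N\varrho^{2k+2}\le1/9$, then the $\gamma$-density $F$ of $\varrho x+\sqrt{1-\varrho^2}\,\omega'$ satisfies
$$\int(F-1)^2d\gamma\le9N\varrho^{2k+2}.$$
\end{proposition}
\begin{proof}
\emph{Step 1: an inequality on the line.} For large $k$, every polynomial $Q$ of degree $n\le(1+\eps/4)k$ satisfies
\begin{equation}\label{Range}
\int_{|r|>R}|Q(r)|e^{-r^2/2}dr\le\frac16\int_{|r|\le R}|Q(r)|e^{-r^2/2}dr .
\end{equation}
This is a restricted range inequality of the kind studied by Mhaskar and Saff \cite{MS}. We include a proof.

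The function $g=Qe^{-r^2/2}$ lies in the span of the Hermite functions of order at most $n$. By the recurrence relations, multiplication by $r$ and differentiation raise the order by at most one, and on this span both have norm at most $\sqrt{2n+2}$ in $L^2(dr)$. With $l=\lfloor\eps k/4\rfloor$ we get $\|r^lg\|_2\le(2n+2l)^{l/2}\|g\|_2$. The Cauchy--Schwarz inequality then gives
$$\int_{|r|>R}|g|\le\sqrt{2R}\,\Big(\frac{1+\eps/2}{1+\eps}\Big)^{l/2}\|g\|_2 .$$
From $\|g\|_\infty^2\le\|g\|_2\|g'\|_2$ and $\|g\|_2^2\le\|g\|_1\|g\|_\infty$ we obtain $\|g\|_2\le(2n+2)^{1/4}\|g\|_1$. Hence $\int_{|r|>R}|g|\le\|g\|_1/7$ for large $k$, which is (\ref{Range}).

\emph{Step 2: imposing the constraints one by one.} Put $F_{-1}=F_0=c_0=1$. For $1\le j<N$ we construct functions $c_j$ of $(x^1,\dots,x^{j+1})$ and put $F_j=F_{j-1}c_j$. Writing $z=(x^j,x^{j+1})$, we require:
\begin{itemize}
\item[(A)] $c_j=0$ if $|z|>R$, and $1/2\le c_j\le3/2$ if $|z|\le R$;
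\item[(B)] $\int Q\,(F_j-F_{j-1})d\gamma=0$ for every polynomial $Q$ in $z$ of degree at most $k$ whose coefficients are bounded measurable functions of $x^1,\dots,x^{j-1}$.
\end{itemize}

Suppose that $c_0,\dots,c_{j-1}$ are given, and let $Q$ be as in (B). In the product $F_{j-1}=F_{j-2}c_{j-1}$ only the last factor depends on $z$. Fix $x^1,\dots,x^{j-1}$ and a unit vector $e\in\mathbb R^{2d}$, and consider the line $z=re$, $r\in\mathbb R$. The previous constraint is monotone in $|r|$. So either $c_{j-1}=0$ for all $|r|>R$, or $c_{j-1}\ge1/2$ for all $|r|\le R$. In both cases
$$
\int_{|r|>R}|Q|\,c_{j-1}|r|^{2d-1}e^{-r^2/2}dr\le\frac12\int_{|r|\le R}|Q|\,c_{j-1}|r|^{2d-1}e^{-r^2/2}dr .
$$
In the first case the left side vanishes. In the second case we use $c_{j-1}\le3/2$ and apply (\ref{Range}) to $r^{2d-1}Q(re)$, which has degree at most $k+2d\le(1+\eps/4)k$. We multiply by $F_{j-2}$ and integrate over $e$ and $x^1,\dots,x^{j-1}$ to obtain
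$$\int_{|z|>R}|Q|F_{j-1}d\gamma\le\frac12\int_{|z|\le R}|Q|F_{j-1}d\gamma .$$

Thus $Q\mapsto\int_{|z|>R}QF_{j-1}d\gamma$ is a well defined linear functional of norm at most $1/2$ on a subspace of $L^1(1_{\{|z|\le R\}}F_{j-1}\gamma)$. By the Hahn--Banach theorem there is a measurable function $u$ of $(x^1,\dots,x^{j+1})$ with $|u|\le1/2$ such that
$$\int_{|z|>R}QF_{j-1}d\gamma=\int_{|z|\le R}Q\,uF_{j-1}d\gamma$$
for all these $Q$. Then $c_j:=(1+u)1_{\{|z|\le R\}}$ satisfies (A) and (B).

Taking $Q=1$ shows that each $F_j$ is a probability density. We let $x$ have the law $F_{N-1}\gamma$. By (A) it satisfies all the constraints.

\emph{Step 3: the effect of the noise.} Let $\cM$ be the Mehler operator,
$$\cM g(y)=\E g(\varrho y+\sqrt{1-\varrho^2}\,\omega').$$
It preserves positivity and multiplies Hermite polynomials of degree $l$ by $\varrho^l$, and we have $F=\cM F_{N-1}$. Put $D_j=\cM(F_j-F_{j-1})$. From now on $\|\cdot\|_2$ is the norm of $L^2(\gamma)$.

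Write $\cM=\cM''\cM'$, where $\cM''$ acts on $z=(x^j,x^{j+1})$ and $\cM'$ on the other variables. By (B), the Hermite expansion of $\cM'(F_j-F_{j-1})$ contains only terms of degree larger than $k$ in $z$. By (A), we have $|F_j-F_{j-1}|\le F_{j-1}\le\frac32F_{j-2}$, and $F_{j-2}$ does not depend on $z$. Therefore
$$\|D_j\|_2\le\varrho^{k+1}\|\cM'(F_j-F_{j-1})\|_2\le\tfrac32\varrho^{k+1}\|\cM F_{j-2}\|_2 .$$

Property (B) also shows that $D_j$ is orthogonal to all functions of the first $j-1$ blocks. Since $D_i$ depends only on the first $i+1$ blocks, $D_i$ and $D_j$ are orthogonal for $j\ge i+2$. Separating even and odd indices, we obtain for $m<N$
$$
\|\cM F_m-1\|_2^2\le2\sum_{j=1}^m\|D_j\|_2^2\le\frac92\varrho^{2k+2}\sum_{j=1}^m\big(1+\|\cM F_{j-2}-1\|_2^2\big).
$$
As $9N\varrho^{2k+2}\le1$, induction on $m$ gives $\|\cM F_m-1\|_2^2\le9N\varrho^{2k+2}$. The case $m=N-1$ is the claim.
\end{proof}

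\end{document}
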